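\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A chain-rule proof of the thermodynamic limit to information
harvesting without feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bo, Del Giudice and Celani considered a memory that reads a Markovian sensor
without acting back on it. They derived an integral fluctuation theorem which
bounds the information held by the memory in terms of the entropy produced.
We give a simpler proof. The product rule of probability splits the entropy
production into three log-likelihood ratios. The first is the entropy
production of the sensor, the second is the harvested information, and the
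theorem is the normalization of a distribution in the third. The proof covers
Markov chains with time-dependent transition probabilities, provided that the
entropy production of the sensor is finite. The bound needs nothing more. The
identity also needs a support condition, which follows from the ordinary
fluctuation theorem assumed in the original work. The same argument applies in
continuous time when the forward and backward path measures are mutually
absolutely continuous.
\end{abstract}

\paragraph{Introduction.---}
A device that tracks a fluctuating signal pays for it in dissipation.
Stochastic thermodynamics has turned this principle into exact identities and
inequalities (see e.g.\ Refs.~\cite{sagawa,still,horowitz,barato}). The result
of Bo, Del Giudice and Celani \cite{bo} concerns what the \emph{present} state
of a memory knows about the \emph{entire past} of a sensor. In the absence of
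feedback, this information enters an integral fluctuation theorem along with
the entropy productions of the sensor and of the whole device. The theorem was
obtained by resolving each transition into a sensor part and a memory part and
evaluating the resulting sums over trajectories.

A separate line of work asks how much dissipation is visible to an observer who
sees only part of a system. Such an observer finds a lower bound on the mean
entropy production \cite{kawai,gomez}, and for variables that are even under
time reversal the hidden remainder obeys its own fluctuation theorem
\cite{kawaguchi}. Here we show that the harvested information is exactly the
extra entropy production that an observer of the sensor detects on being shown
the final state of the memory. Once this is noticed, the theorem of
Ref.~\cite{bo} reduces to the fact that probabilities add up to one. No result
from the literature is used in the proof.

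\paragraph{The device.---}
The memory $x$ and the sensor $y$ take finitely or countably many values and
together form a Markov chain. Its distribution at time $k$ is $p_k$, and its
transition probability from time $k$ to time $k+1$ is $W_k(x',y'|x,y)$. The
dependence on $k$ is arbitrary and accounts for the environment. Absence of
feedback means that
\begin{equation}\label{eq:nofb}
 \sum_{x'}W_k(x',y'|x,y)=w_k(y'|y)
\end{equation}
does not depend on $x$. The two variables may jump simultaneously, they may be
correlated at the start, and the chain need not be stationary.

Write $\bx=(x_0,\ldots,x_n)$ and $\by=(y_0,\ldots,y_n)$. The forward and
backward probabilities of a trajectory are
\begin{align}
 P(\bx,\by)&=p_0(x_0,y_0)\prod_{k=0}^{n-1}W_k(x_{k+1},y_{k+1}|x_k,y_k)\,,
 \label{eq:P}\\
 B(\bx,\by)&=p_n(x_n,y_n)\prod_{k=0}^{n-1}W_k(x_k,y_k|x_{k+1},y_{k+1})\,.
 \label{eq:B}
\end{align}
Thus $B$ describes the same device, started from $p_n$ and driven by the
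reversed protocol. We use the letters $P$ and $B$ for their marginals and
conditionals as well. Averages $\av{\cdot}$ are taken with $P$, and pointwise
statements refer to trajectories with $P>0$.

\paragraph{Entropy production and harvested information.---}
The three quantities of Ref.~\cite{bo} are the entropy production of the
device, the entropy production of the sensor, and the information that the
memory holds about the history of the sensor beyond its present state:
\begin{equation}\label{eq:defs}
 \cS_n=\log\frac{P(\bx,\by)}{B(\bx,\by)}\,,\qquad
 \cS^Y_n=\log\frac{p_0(y_0)\prod_k w_k(y_{k+1}|y_k)}
                  {p_n(y_n)\prod_k w_k(y_k|y_{k+1})}\,,\qquad
 \cI_n=\log\frac{P(x_n|\by)}{p_n(x_n|y_n)}\,.
\end{equation}
We take $\cS^Y_n$ to be finite, since otherwise $\cS_n-\cS_n^Y$ has no meaning.

Ref.~\cite{bo} works under the ordinary fluctuation theorem
$\av{e^{-\cS_n}}=1$ \cite{seifert}. As $\av{e^{-\cS_n}}=\sum_{P>0}B$, this
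amounts to the support condition
\begin{equation}\label{eq:supp}
 B(\bx,\by)=0\quad\text{whenever}\quad P(\bx,\by)=0\,.
\end{equation}
It holds, for instance, if $p_0$ is positive and every possible transition has
a possible reverse.

\paragraph{A decomposition and the fluctuation theorem.---}
Let us uncover a trajectory in three stages: first the history of the sensor,
then the final state of the memory, and last its earlier states
$\bx_<=(x_0,\ldots,x_{n-1})$. The product rule, applied to both $P$ and $B$,
gives
\begin{equation}\label{eq:chain}
 \cS_n=
 \underbrace{\log\frac{P(\by)}{B(\by)}}_{\textstyle\cS^Y_n}
 +\underbrace{\log\frac{P(x_n|\by)}{B(x_n|\by)}}_{\textstyle\cI_n}
 +\underbrace{\log\frac{P(\bx_<|x_n,\by)}{B(\bx_<|x_n,\by)}}_{\textstyle\cR_n}\,.
\end{equation}
The last brace defines $\cR_n$. The point is that, without feedback, the first
two braces are correct. In the backward process $x_n$ is the \emph{starting}
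state of the memory, and given $y_n$ it has no bearing on where the sensor goes
next. Hence $B(x_n|\by)=p_n(x_n|y_n)$, which is the denominator in the
definition of $\cI_n$.

The main theorem of Ref.~\cite{bo} can be read off from Eq.~\eqref{eq:chain}.

\medskip\noindent\textbf{Theorem.}
\emph{Suppose that there is no feedback, Eq.~\eqref{eq:nofb}, and that
$\cS^Y_n$ is finite. Then}
\begin{equation}\label{eq:bound}
 \av{\cS_n-\cS^Y_n}\ \ge\ \av{\cI_n}\ \ge\ 0\,.
\end{equation}
\emph{If the support condition \eqref{eq:supp} also holds, then}
\begin{equation}\label{eq:ift}
 \av{e^{-\cS_n+\cS^Y_n+\cI_n}}=1\,,
\end{equation}
\emph{and this remains true when the average is conditioned on $\by$, or on
both $\by$ and $x_n$.}
\medskip

The left side of Eq.~\eqref{eq:bound} equals $\av{\cS_n}-\av{\cS_n^Y}$ whenever
that difference is defined. Conditioning on $\by$ gives the quenched identity
of Ref.~\cite{bo}, and conditioning also on $x_n$ refines it. Some restriction
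on supports is unavoidable in Eq.~\eqref{eq:ift}. In the proofs section we give
the necessary and sufficient one, so the argument establishes the identity in
every case in which it is true.

The ingredients have precedents. Averaging a fluctuation relation over one cell
of a partition is the method of Kawai, Parrondo and Van den Broeck
\cite{kawai}, and Vaikuntanathan and Jarzynski \cite{lag} bounded dissipation
by a relative entropy of final states. The two-term split into a marginal and a
hidden, or conditional, entropy production appears in
Refs.~\cite{kawaguchi,crooks} (see also Ref.~\cite{ehrich} for sensors). It
gives Eq.~\eqref{eq:ift} without the term $\cI_n$. That the memory adds nothing
to the prediction of the sensor was observed in Ref.~\cite{bo} itself, in the
discussion of equilibrium. The closest argument is that of Auconi, Giansanti
and Klipp \cite[Eq.~(11)]{auconi}, who apply the absence of feedback to a
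reversed pair of observations and then use normalization. This is in essence
the stationary, one-step case of our proof. Their information involves a single
earlier value of the signal, whereas $\cI_n$ involves the whole history of a
process that may be driven.

\paragraph{Saturation and equilibrium.---}
Averaging Eq.~\eqref{eq:chain} shows what the bound leaves out:
\begin{equation}\label{eq:gap}
 \av{\cS_n-\cS^Y_n}=\av{\cI_n}+\sum_{x_n,\by}P(x_n,\by)\,
 D_{KL}\bigl(P(\bx_<|x_n,\by)\,\big\|\,B(\bx_<|x_n,\by)\bigr)\,,
\end{equation}
where $D_{KL}(a\|b)=\sum a\log(a/b)$. If $\av{\cI_n}$ is finite, the first
inequality in Eq.~\eqref{eq:bound} is therefore saturated exactly when the
earlier states of the memory, given $x_n$ and $\by$, have the same distribution
in both directions of time. At equilibrium, detailed balance gives $P=B$. All
three terms in Eq.~\eqref{eq:chain} then vanish, and we recover with no further
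calculation the result of Ref.~\cite{bo} that $\cI_n=0$.

\paragraph{Conclusions and discussion.---}
The original derivation is not long, but it is a verification. It introduces
the Markov dynamics of the memory conditioned on the sensor, factorizes every
forward and backward transition accordingly, and cancels the factors inside a
sum over trajectories. Separate sums are needed for the main identity, for two
companion identities (one of which gives $\av{\cI_n}\ge0$), and for equilibrium
\cite[Eqs.~(16) and (18)--(23)]{bo}. In the present proof the conditioned
dynamics never appears, and the three identities, both inequalities and the
equilibrium statement all come from Eq.~\eqref{eq:chain}. The decomposition
also explains why this particular measure of information occurs.

The transition probabilities are used only to identify the first two terms of
Eq.~\eqref{eq:chain}. As a result, the extension to continuous time, which
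Ref.~\cite{bo} states without proof, needs no discretization or limit. We prove
it below for mutually absolutely continuous path measures.

\section*{Proofs.}
The first two paragraphs contain the whole proof of the theorem.

\paragraph{The decomposition.---}
Sum Eq.~\eqref{eq:B} over $x_0,x_1,\ldots,x_{n-1}$, in this order. When its
turn comes, each variable occurs in a single factor $W_k$, which
Eq.~\eqref{eq:nofb} turns into $w_k$. Sum Eq.~\eqref{eq:P} over
$x_n,\ldots,x_0$ in the same way. We get
\begin{equation}\label{eq:marg}
 B(x_n,\by)=p_n(x_n,y_n)\prod_{k=0}^{n-1}w_k(y_k|y_{k+1})\,,\qquad
 P(\by)=p_0(y_0)\prod_{k=0}^{n-1}w_k(y_{k+1}|y_k)\,.
\end{equation}
On a trajectory with $P>0$ we have $p_n(x_n,y_n)>0$ and $\cS_n^Y<\infty$, so
$B(x_n,\by)>0$ and the conditionals in Eq.~\eqref{eq:chain} exist. By
Eq.~\eqref{eq:marg}, $\log[P(\by)/B(\by)]=\cS_n^Y$ and
$B(x_n|\by)=p_n(x_n|y_n)$. This proves Eq.~\eqref{eq:chain}.

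\paragraph{The bound and the identity.---}
Let $a$ and $b$ be probability distributions on a countable set and let
$L=\log(a/b)$. Averaging with $a$ and using $L\ge1-e^{-L}$, we have
\begin{equation}\label{eq:norm}
 \av{e^{-L}}_a=\sum_{a>0}b\le1\,,\qquad \av{L}_a\ge0\,.
\end{equation}
The sum equals one if and only if $b$ vanishes wherever $a$ does.

By Eq.~\eqref{eq:chain}, $\cI_n$ is such an $L$ at fixed $\by$, and
$\cR_n=\cS_n-\cS_n^Y-\cI_n$ is such an $L$ at fixed $(x_n,\by)$. Both therefore
have nonnegative averages, which is Eq.~\eqref{eq:bound}. Under
Eq.~\eqref{eq:supp} no term is missing from the sum, so
\begin{equation}\label{eq:cond}
 \av{e^{-\cS_n+\cS_n^Y+\cI_n}\,\Big|\,x_n,\by}
 =\sum_{\bx_<}B(\bx_<|x_n,\by)=1\,.
\end{equation}
Averaging over $x_n$ gives the quenched identity, and averaging also over $\by$
gives Eq.~\eqref{eq:ift}. \hfill$\square$

\paragraph{Companion identities.---}
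At fixed $\by$, both $\cI_n$ and
$\cS_n-\cS_n^Y=\log[P(\bx|\by)/B(\bx|\by)]$ have the form $L$.
Condition \eqref{eq:supp} passes to marginals and conditionals. Under it,
Eq.~\eqref{eq:norm} thus also gives the other two quenched identities of
Ref.~\cite{bo},
\[
 \av{e^{-\cI_n}\,\big|\,\by}=1\,,\qquad
 \av{e^{-\cS_n+\cS_n^Y}\,\Big|\,\by}=1\,.
\]

\paragraph{The exact support condition.---}
Without Eq.~\eqref{eq:supp}, the conditional average in Eq.~\eqref{eq:cond} is
still at most one, by Eq.~\eqref{eq:norm}. Hence Eq.~\eqref{eq:ift} holds if
and only if each of these conditional averages equals one. This happens if and
only if Eq.~\eqref{eq:supp} holds on the trajectories with $P(x_n,\by)>0$.

The condition can fail. Take a sensor with one state and a binary memory that
starts at $0$ and is replaced by a fair bit at each step. Then $\cS_1=\log2$
and $\cS_1^Y=\cI_1=0$, so the left side of Eq.~\eqref{eq:ift} is $1/2$.

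\paragraph{Continuous time and continuous states.---}
Let $P$ be the law of the device on $[0,T]$, with states in standard Borel
spaces. Let $B$ be the law of the device started from the final distribution
$p_T$ under the reversed protocol, with its time labels reversed as in
Eq.~\eqref{eq:B}. Put $Z=(x_T,\by)$, and denote the marginals of $\by$ and of
$Z$ by the subscripts $Y$ and $Z$. We assume that $P$ and $B$ are mutually
absolutely continuous. The definitions \eqref{eq:defs} become
\[
 \cS=\log\frac{dP}{dB}\,,\qquad
 \cS^Y=\log\frac{dP_Y}{dB_Y}\,,\qquad
 \cI=\log\frac{dP_Z}{dQ}\,,\qquad
 Q=p_T(dx_T|y_T)\,P_Y(d\by)\,.
\]
Absence of feedback means that, under either protocol, the law of the sensor
path given the starting state $(x,y)$ does not depend on $x$. For the backward
process this says that $B_Z=p_T(dx_T|y_T)\,B_Y(d\by)$, and so
$Q=e^{\cS^Y}B_Z$. In particular $Q$, $B_Z$ and $P_Z$ have the same null sets,
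$\cI$ is well defined, and $P_Z=e^{\cS^Y+\cI}B_Z$. For every measurable
$f\ge0$ it follows that
\[
 \av{f(Z)\,e^{-\cS+\cS^Y+\cI}}=\int f\,e^{\cS^Y+\cI}\,dB_Z=\av{f(Z)}\,.
\]
This is Eq.~\eqref{eq:ift} together with its conditional forms. Moreover
$\av{e^{-\cI}}=\int dQ=1$. Applying $L\ge1-e^{-L}$ to $\cI$ and to
$\cS-\cS^Y-\cI$ gives Eq.~\eqref{eq:bound}.

Mutual absolute continuity holds for a finite jump process with constant rates
and a positive initial distribution in which every jump can be reversed. This
includes the receptor--protein model of Ref.~\cite{bo} in its steady state.
Diffusions are covered whenever their forward and backward path measures have
this property.

\end{document}
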